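# The Price of a Self-Interested Coordinator in Sequential Bayesian Learning with a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who collects the private signals of Bayesian agents and sells them recommendations competes with his own past advice, because every recommendation becomes a public action. Wei and Anastasopoulos introduced such a coordinator for a fixed state. They built a profitable mechanism that uses all signals efficiently, and proposed a dynamic state as a further direction.

We determine how accurate a *revenue-maximizing* coordinator is when a binary state flips with probability $\varepsilon\to0$ per period. We keep their contracts (commitment, enforced obedience, fees of either sign) and allow any symmetric signal of finite positive divergence. For every discount factor, the long-run error is at most $2+o(1)$ times that of an observer of all signals, and an example shows that 2 cannot be lowered. If the signal has tail exponent $\alpha$ and the discount factor is $1-\varepsilon^{\gamma+o(1)}$, the ratio converges to
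$$1+\frac{\min\{1,\alpha,\gamma\}}{1+\alpha}.$$
This limit is at most $3/2$, a value reached by a patient coordinator facing uniformly distributed private beliefs.

## I. Introduction

Agents who learn from each other's actions may stop using their own signals [1]–[3]. When the state changes over time, as the quality of a product does, this cost recurs: after each change the community keeps copying an outdated action.

Wei and Anastasopoulos [4] proposed a commercial remedy for herding. A coordinator charges each agent a fee, hears her signal and recommends an action. For a fixed state and a binary symmetric channel, their "no switch if indifference" (NSII) mechanism is profitable and is as accurate as an observer of all signals. Their conclusion suggests letting the state evolve. We ask how far the agreement between profit and accuracy extends to that setting when the coordinator maximizes his revenue.

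The tension arises when the recommendation switches. If the coordinator switches while still in doubt, the next agent's own signal is useful to her. Her outside option improves and her fee falls. The coordinator therefore prefers to announce a change only when a private signal is unlikely to overturn the announcement, and agents take the wrong action while he waits. We compute the cost of this delay.

### A. Specific Contributions

All results concern two states, symmetric signals with divergence $D\in(0,\infty)$, the contracts of [4], and a flip probability $\varepsilon\to0$. An observer of all signals errs at rate asymptotic to $e^*=\varepsilon\log(1/\varepsilon)/D$.

- We prove a lower bound for all mechanisms: keeping the outside option weak forces an error above $e^*$ by an explicit factor (Theorem 1).
- Long-run revenue is at most $\varepsilon$ per agent, or one unit per change of state. An explicit mechanism attains this ceiling and the error $e^*$ to first order. For finite positive tail exponents, we find the error required to approach the ceiling at polynomial rates (Theorem 2).
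- Revenue-optimal mechanisms have error at most $(2+o(1))e^*$. When the signal has a tail exponent and the discount rate has an exponent in $\varepsilon$, we find the exact factor (Theorem 3).
- An arbitrarily small perturbation of the binary channel attains the factor 2 along a sequence of flip probabilities (Theorem 4).

### B. Related Literature

The closest work is [4], which characterizes optimal mechanisms for a fixed state by dynamic programming. Leakage of sold information goes back to Admati and Pfleiderer [5]. Kuwahara and Sugano [6] solve a sequential selling problem in which the seller knows a fixed state and buyers have no signals of their own. They show that the value of information behaves like a stock and that the seller never degrades it. Our Lemma 1 adapts this accounting. Here the stock is replenished by state changes and drained by private signals, and the drain makes degraded advice optimal.

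Learning about a changing state without a seller is studied in [7]–[9]. The balance between decay and fresh information in Lemma 1 has a counterpart in the steady-state equations of [8]. For a fixed state, signal tails govern the speed and efficiency of learning [10], [11], and a benevolent planner is considered in [12]. In [13], [14] a designer delays the detection of a change because he values delay directly. Our coordinator values only fees.

The rate $e^*$ is due to Khasminskii and Zeitouni [15]. Our mechanism repeatedly applies Shiryaev's posterior threshold rule [16], and our lower bound uses Lai's change-of-measure argument [17]. What we add is the link between fees and detection delay, control of the public belief between switches, and the resulting analysis of optimal mechanisms.

Section II gives the model and Section III the lower bound. Section IV constructs a matching mechanism, Section V treats revenue-optimal mechanisms, and Section VI concludes. Proofs are in the Appendix.

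## II. Model

### A. Sequential Bayesian Learning without a Coordinator

The state $W_t\in\{-1,1\}$ is a Markov chain with $W_1$ uniform and flip probability $\varepsilon\in(0,1/2)$. Agent $t$ sees the past actions $A^{t-1}$ and a private signal $Y_t$. She chooses $A_t\in\{-1,1\}$ and receives $1\{A_t=W_t\}$.

We identify a signal with its log-likelihood ratio and assume symmetry between the states. Thus $Y_t=W_tZ_t$, where the $Z_t$ are i.i.d. copies of a real variable $Z$, independent of the states. The law of $-Z$ has density $e^{-z}$ with respect to the law of $Z$. We assume $D=\mathbb EZ\in(0,\infty)$ and write
$$\bar F(x)=\mathbb P(Z>x),\qquad L=\log(1/\varepsilon),\qquad e^*=\varepsilon L/D.$$
Integrability gives $\bar F(x)=o(1/x)$.

The signal has *tail exponent* $\alpha\in[0,\infty]$ if $-x^{-1}\log\bar F(x)\to\alpha$. The binary channel of [4] and Gaussian signals have $\alpha=\infty$. Uniformly distributed private beliefs have $\alpha=1$.

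### B. Sequential Bayesian Learning with a Coordinator

Contracts are as in [4]. The coordinator commits to a mechanism. Before seeing $Y_t$, agent $t$ decides whether to join, at a fee that depends on the public history. If she joins, she confidentially reports a signal. She then receives a recommendation, possibly randomized, based on the public history and all reports so far. Obedience is enforced, and indifference is resolved in the coordinator's favor.

**Definition 1** ([4])**.** A mechanism is *feasible and profit maximizing* (FPM) if truthful reporting is optimal and each fee equals the agent's expected gain from joining, relative to acting optimally on $(A^{t-1},Y_t)$.

Such a fee may be negative. Since each agent acts once, events after a refusal do not affect her. We therefore work on the path where everyone joins and reports truthfully.

### C. Coordinator's Rationality

Let $r_t$ be the expected fee of agent $t$. The coordinator maximizes $\sum_t\delta^{t-1}r_t$, where $\delta\in(0,1)$ may depend on $\varepsilon$. To avoid questions of existence, we allow a small slack.

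**Definition 2.** An FPM mechanism is *$\delta$-optimal* if, for every $s\ge0$, no FPM mechanism that agrees with it for agents $1,\dots,s$ raises $(1-\delta)\sum_{k\ge0}\delta^kr_{s+1+k}$ by more than $\varepsilon^2$.

Every exact maximizer is $\delta$-optimal. A $\delta$-optimal mechanism always exists. For $s=0,1,\dots$ in turn, replace the continuation after agent $s$ by one that is no worse and is within $\varepsilon^2$ of the supremum. Each agent's rule is eventually fixed, and bounded fees let the inequalities pass to the limit.

For a bounded sequence, let $\langle x_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}x_t$ along a fixed free ultrafilter. This average is linear, monotone and shift invariant. Our estimates do not depend on the ultrafilter, so they hold for both the lower and the upper long-run average. Put
$$e_t=\mathbb P(A_t\ne W_t),\qquad \mathrm{Err}=\langle e_t\rangle,\qquad \mathrm{Rev}=\langle r_t\rangle .$$
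The *first-best rule* recommends a most likely value of $W_t$ given $Y^t$. Its errors are denoted by $e^o_t$ and $\mathrm{Err}^o$. All asymptotics are for $\varepsilon\to0$ with the law of $Z$ fixed.

## III. Revenue and Leakage

An agent who stays out can copy her predecessor. If copying is wrong with probability $q$, her own signal lowers her error by
$$\psi(q)=\mathbb E\big(q-(1-q)e^{-Z}\big)^+ .$$
Define
$$P_t=\mathbb P(W_t\ne A_t\mid A^t),\qquad Q_t=\mathbb P(W_{t+1}\ne A_t\mid A^t)=\varepsilon+(1-2\varepsilon)P_t.$$
We call $\ell_t=\mathbb E\psi(Q_t)$ the *leakage* and put $\mathrm{Leak}=\langle\ell_t\rangle$.

**Lemma 1 (Accounting).** Every FPM mechanism satisfies $r_{t+1}=\varepsilon+(1-2\varepsilon)e_t-e_{t+1}-\ell_t$ for $t\ge1$. Consequently, with $\kappa=1-\delta+2\delta\varepsilon$,
$$\mathrm{Rev}=\varepsilon-2\varepsilon\,\mathrm{Err}-\mathrm{Leak},\tag{1}$$
$$\sum_{k\ge0}\delta^kr_{s+1+k}=c_s-\sum_{k\ge0}\delta^k(\kappa e_{s+1+k}+\delta\ell_{s+1+k}),\tag{2}$$
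where $s\ge1$ and $c_s=\varepsilon/(1-\delta)+(1-2\varepsilon)e_s-\ell_s$.

The function $\psi$ is convex, nondecreasing and 2-Lipschitz, with $\psi(0)=0$. For $q\in(0,1)$ and $x=\log\frac{1-q}{q}$,
$$\tfrac12\,q\,\bar F(x+1)\le\psi(q)\le q\,\bar F(x).\tag{3}$$

*Proof.* See Appendix A. ∎

Under tail exponent $\alpha$, (3) gives $\psi(q)=q^{1+\alpha+o(1)}$ as $q\to0$. Here and below, an infinite exponent means decay faster than every power.

The coordinator thus dislikes both error and leakage. The next theorem shows that very small leakage must be paid for in error.

**Theorem 1 (Lower Bound).** Every recommendation rule has $\mathrm{Err}\ge(1-o(1))e^*$. Moreover, fix $\beta\in(0,1)$. If a sequence of rules with $\varepsilon\to0$ has $\psi(\varepsilon^\beta)>0$ and $\mathrm{Leak}/\psi(\varepsilon^\beta)=o(\varepsilon/L)$, then
$$\mathrm{Err}\ge(1+\beta-o(1))\,e^*.$$

*Proof.* See Appendix B. ∎

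## IV. The NSUC Mechanism

NSII declines to switch at a tie. Our "no switch until confident" (NSUC) mechanism declines to switch until the old action has posterior probability at most $\rho$, where
$$\varepsilon\sqrt L\le\rho\le L^{-6}.$$

NSUC can take over from any mechanism after any agent $s\ge1$. Let $B_s$ be a most likely value of $W_s$ given $A^s$. For $t>s$, set
$$B_t=\begin{cases}-B_{t-1},&\mathbb P(W_t=B_{t-1}\mid Y^t)\le\rho\quad\text{(a switch)},\\ B_{t-1},&\text{otherwise.}\end{cases}$$
Recommend $A_{t+1}=B_t$ for $t\ge s$, and charge the fees of Definition 1. An agent's report does not affect her own recommendation, so truth-telling is optimal. To run NSUC on its own, take $A_1=1$ and $s=1$.

Let $X_t=\mathbb P(W_t\ne B_t\mid A^{t+1})$ be the public doubt about $B_t$. Then, for $t\ge s$,
$$X_s=\min\{P_s,1-P_s\}\le Q_s,\qquad e_{t+1}\le\mathbb EX_t+\varepsilon,\qquad Q_{t+1}\le X_t+2\varepsilon.\tag{4}$$
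Because $\psi$ is convex, a bound on the mean of $X_t$ does not control leakage. We need a bound at every public history.

**Lemma 2 (Public Belief).** Let $H=L+\log(1/\rho)$. There are $m=O(L)$ and $\bar e=(1+o(1))\varepsilon H/D$, independent of $s$ and of the earlier mechanism, with the following property for small $\varepsilon$. Let $\tau$ be the last switch time up to $t$, with $\tau=s$ if there is none. Then
$$X_t+2\varepsilon\le\begin{cases}\bar e,&\text{(a) } t-\tau\ge m,\\ \bar e+2\rho,&\text{(b) } t-\tau<m,\ \tau>s,\\ \bar e+(1+L^{-2})X_s,&\text{(c) } t-\tau<m,\ \tau=s.\end{cases}$$
Moreover, a switch occurs at time $t>s$ with probability at most $2(\mathbb EX_{t-1}+\varepsilon)$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Revenue against Accuracy).**

1. Every FPM mechanism has $\mathrm{Rev}\le\varepsilon$. NSUC with $\rho=L^{-6}$ has $\mathrm{Rev}=(1-o(1))\varepsilon$ and $\mathrm{Err}=(1+o(1))e^*$. Also, $\mathrm{Err}^o=(1+o(1))e^*$.
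2. Suppose the tail exponent is $\alpha\in(0,\infty)$, and fix $0<\zeta<\min\{1,\alpha\}$. The infimum of $\mathrm{Err}$ over FPM mechanisms with $\mathrm{Rev}\ge\varepsilon-\varepsilon^{1+\zeta}$ is
$$\Big(1+\frac{\zeta}{1+\alpha}+o(1)\Big)e^*.$$

*Proof.* See Appendix D. ∎

## V. Revenue-Optimal Mechanisms

### A. The Price of Self-Interest

By Theorem 2, a third party who chooses the mechanism can obtain asymptotically first-best accuracy while giving up a vanishing fraction of the revenue. A coordinator who chooses for himself pursues that fraction, and the effect on the error need not vanish.

**Theorem 3 (Main Result).** The following hold for all $\delta$-optimal mechanisms.

1. $\mathrm{Err}\le(2+o(1))\,\mathrm{Err}^o$, uniformly in $\delta\in(0,1)$.
2. If the tail exponent is $\alpha\in[0,\infty]$ and $\log(1-\delta)/\log\varepsilon\to\gamma\in[0,\infty]$, then
$$\frac{\mathrm{Err}}{\mathrm{Err}^o}\longrightarrow1+\frac{\min\{1,\alpha,\gamma\}}{1+\alpha}.$$

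*Proof.* See Appendix E. ∎

The formula can be read as follows, ignoring logarithmic factors. A switch made with doubt $\rho$ leaks about $\rho^{1+\alpha}$. Waiting has three costs per change of state:

- fees arrive later, which costs $\varepsilon^\gamma$;
- the state may change back, which costs $\varepsilon$;
- public doubt between switches rises, which costs $\varepsilon^\alpha$.

These balance the leak at $\rho=\varepsilon^\beta$ with $\beta=\min\{1,\alpha,\gamma\}/(1+\alpha)$. Reaching that confidence takes $\beta L/D$ periods beyond the first-best delay $L/D$.

The factor is 1 for the binary channel of [4], for Gaussian signals, and for a fixed discount factor. For a patient coordinator ($\gamma\ge1$) it is not monotone in the tail: it equals $4/3$, $3/2$ and $4/3$ at $\alpha=1/2$, $1$ and $2$. Signals without a tail exponent can do worse.

**Theorem 4 (The Factor 2 Is Attained).** Arbitrarily close in total variation to any binary symmetric channel with crossover probability in $(0,1/2)$, there is a signal law with $D<\infty$ and the following property. Along some sequence $\varepsilon_k\to0$, all $\delta$-optimal mechanisms with $\delta\ge1-\varepsilon_k$ have $\mathrm{Err}/\mathrm{Err}^o\to2$.

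*Proof.* See Appendix F. ∎

### B. The Baseline without a Coordinator

**Proposition 1.** If the tail exponent is $\alpha\in(0,\infty]$, every equilibrium without a coordinator has $\mathrm{Err}\ge\varepsilon^{1/(1+\alpha)+o(1)}$.

*Proof.* See Appendix G. ∎

Under a $\delta$-optimal coordinator, the agents' average loss including fees is $\mathrm{Err}+\mathrm{Rev}\le(2+o(1))e^*$. For these signals he therefore lowers their loss by a factor polynomial in $1/\varepsilon$, despite his delay.

## VI. Conclusion

For a slowly changing binary state and symmetric signals, revenue maximization asymptotically at most doubles the first-best error. This bound is tight, and it improves to an explicit factor of at most $3/2$ under the regularity assumptions of Theorem 3. Our constructions use enforced obedience and permit negative fees, as the FPM class of [4] does. We have not determined the factor under nonnegative fees, for asymmetric signals, or for more than two states.

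## Appendix

### A. Proof of Lemma 1

Fix $A^t$, and let $a=A_t$ and $q=Q_t$. Let $f_w$ be the signal density in state $w$ with respect to a common measure. Departing from $a$ exactly when it is profitable lowers the error by
$$\int\big(qf_{-a}-(1-q)f_a\big)^+=\psi(q).$$
The expected error outside the mechanism is therefore $\mathbb EQ_t-\ell_t$. Subtracting $e_{t+1}$ gives $r_{t+1}$. Averaging gives (1), and discounted summation gives (2).

The integrand defining $\psi$ is the positive part of an affine function of $q$. It vanishes at $q=0$, and the slope $1+e^{-Z}$ has mean 2. This gives the stated properties. Finally, $\psi(q)=q\,\mathbb E(1-e^{x-Z})^+$, which gives (3). ∎

### B. Proof of Theorem 1

We treat the first claim as the case $\beta=0$. In both cases,
$$\langle\mathbb P(P_t>\varepsilon^\beta)\rangle=o(\varepsilon/L).\tag{5}$$
For $\beta=0$ the event is empty. For $\beta>0$ and small $\varepsilon$ it implies $Q_t\ge\varepsilon^\beta$, since $Q_t$ lies between $P_t$ and $1/2$. Markov's inequality for $\psi(Q_t)$ then gives (5).

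We may assume $\mathrm{Err}\le\varepsilon L^2$, as otherwise there is nothing to prove. Fix $\eta\in(0,1)$ and put
$$n=\lfloor(1-\eta)(1+\beta)L/D\rfloor,\qquad c=(1-\eta/2)(1+\beta)L.$$
Call $t$ a *confident switch* if $A_t\ne A_{t-1}$ and $P_t\le\varepsilon^\beta$. This event is determined by $A^t$. Let $F_t$ be the event that $t$ is a confident switch and $A_t\ne W_t$. Then
$$\mathbb P(F_t)\le\varepsilon^\beta\,\mathbb P(A_t\ne A_{t-1})\le\varepsilon^\beta(e_{t-1}+e_t+\varepsilon),$$
so $\langle\mathbb P(F_t)\rangle\le3\varepsilon^{1+\beta}L^2$.

Define the following events:

- $U_s$: $W_{s+1}=\dots=W_{s+n}=-W_s$;
- $V_s$: $W_{s+1}=\dots=W_{s+n}=W_s$;
- $G_s$: there is a confident switch to $-W_s$ in $(s,s+n]$.

Both $U_s$ and $V_s$ are independent of the history through time $s$. Also $\mathbb P(U_s)=(1-o(1))\varepsilon$ and $\mathbb P(U_s)/\mathbb P(V_s)\le2\varepsilon$.

Let $\Lambda_s=-W_s\sum_{i=1}^nY_{s+i}$. Given the history through $s$, the law of the next $n$ signals and actions under $U_s$ has density $e^{\Lambda_s}$ with respect to their law under $V_s$. Hence
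$$\mathbb P(U_s\cap G_s\cap\{\Lambda_s\le c\})\le2\varepsilon e^c\,\mathbb P(V_s\cap G_s)\le2\varepsilon e^c\sum_{t=s+1}^{s+n}\mathbb P(F_t).$$
The average of the right side is $O(\varepsilon^{1+\eta/2}L^3)=o(\varepsilon)$.

Three more events have average probability $o(\varepsilon)$:

- $U_s\cap\{\Lambda_s>c\}$, by the weak law of large numbers;
- $U_s\cap\{A_s\ne W_s\}$, whose probability is at most $\varepsilon e_s$;
- $P_t>\varepsilon^\beta$ for some $t\in(s,s+n]$, by (5).

Outside these four events, $U_s$ implies
$$M_s=U_s\cap\{A_s=A_{s+1}=\dots=A_{s+n}=W_s\}.$$
Thus $\langle\mathbb P(M_s)\rangle\ge(1-o(1))\varepsilon$.

Each of $M_{t-1},\dots,M_{t-n}$ implies $A_t\ne W_t$. They are disjoint, because they specify different times for the last change of state before $t$. Therefore
$$\mathrm{Err}\ge n\,\langle\mathbb P(M_s)\rangle.\tag{6}$$
Since $\eta$ is arbitrary, the theorem follows. ∎

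### C. Proof of Lemma 2

The coordinator's randomization carries no information about the states beyond the signals. Thus $\mathbb P(W_t=\cdot\mid Y^t,A^{t+1})=\mathbb P(W_t=\cdot\mid Y^t)$ for $t\ge s$. By the tower property, $X_t\le\rho$ at a switch. Similarly,
$$(1-\rho)\,\mathbb P(\text{switch at }t)\le\mathbb P(W_t\ne B_{t-1})\le\mathbb EX_{t-1}+\varepsilon,$$
which proves the last claim.

Now condition on a public history $A^{\tau+1}$ in which $\tau=s$ or $\tau$ is a switch time. Put $a=B_\tau$, and note that $X_\tau\le1/2$.

*Step 1: detection time.* Let $\lambda_t$ be the log-odds of $-a$ against $a$ given $Y^t$. Then
$$\lambda_{t+1}=\Gamma(\lambda_t)-aY_{t+1},\qquad\Gamma(\lambda)=\log\frac{\varepsilon+(1-\varepsilon)e^\lambda}{1-\varepsilon+\varepsilon e^\lambda}.$$
The map $\Gamma$ is increasing, with $\Gamma(0)=0$ and $\Gamma\ge-L$. At times after $\tau$ and before the next switch we have $\lambda_t<\log(1/\rho)$, and so
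$$\Gamma(\lambda_t)\ge\lambda_t-\frac{\varepsilon}{(1-\varepsilon)\rho}\ge\lambda_t-\frac2{\sqrt L}.\tag{7}$$
If the state equals $-a$ in $j$ consecutive such periods, their $Z$'s must therefore sum to less than $H+2j/\sqrt L$. These variables are independent of the states and of the earlier history. Put
$$u_j=\mathbb P\big(Z_1+\dots+Z_j<H+2j/\sqrt L\big),\qquad\theta=(1-5\rho)^{-1}.$$

By strict Jensen, $\chi=\mathbb Ee^{-Z/2}<1$. Since $H\le2L$, the Chernoff bound gives, for small $\varepsilon$,
$$\theta^ju_j\le\varepsilon^{-1}\big(\theta\chi e^{1/\sqrt L}\big)^j\le\varepsilon^{-1}\chi^{j/2}.$$
Let $m=\lceil4L/\log(1/\chi)\rceil$. Then $\theta^ju_j\le\varepsilon$ for $j\ge m$, and these terms sum to $O(\varepsilon)$. For $j<m$ we have $\theta^j\le1+L^{-2}$. For each fixed $\eta>0$, the weak law gives $u_j\to0$ uniformly over $j\ge(1+\eta)H/D$. Hence
$$S:=\sum_{j\ge1}\theta^ju_j\le(1+o(1))H/D.$$

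*Step 2: public odds.* Let $g_k$ be the conditional probability that there is no switch in $(\tau,\tau+k]$ and $W_{\tau+k}=a$. Define $b_k$ in the same way with $W_{\tau+k}=-a$. Splitting on the last time the state equaled $a$ gives
$$b_k\le b_0u_k+\varepsilon\sum_{j=1}^kg_{k-j}u_j.$$
Given a first switch at $\tau+k$, the state is $a$ with probability at most $\rho$. Hence
$$g_k\ge(1-\varepsilon)g_{k-1}-\rho\,(g_{k-1}+b_{k-1}).$$

We show by induction that $b_k\le3g_k$. It holds at $k=0$. If it holds below $k$, then $g_i\ge(1-\varepsilon-4\rho)g_{i-1}\ge g_{i-1}/\theta$ for $1\le i\le k$. Consequently
$$\frac{b_k}{g_k}\le\theta^ku_k\,\frac{b_0}{g_0}+\varepsilon S\le3.\tag{8}$$

If there is no switch in $(\tau,\tau+k]$, then $X_{\tau+k}=h(b_k/g_k)$, where $h(o)=o/(1+o)$. The function $h$ is increasing and subadditive. It satisfies $h(o)\le o$, and $h(co)\le c\,h(o)$ for $c\ge1$. So (8) gives
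$$X_{\tau+k}\le(1+L^{-2})X_\tau+\varepsilon S\quad(k<m),\qquad X_{\tau+k}\le\varepsilon+\varepsilon S\quad(k\ge m).$$
Take $\bar e=\varepsilon\max\{S+3,\,H/D\}$. ∎

### D. Proof of Theorem 2

Run NSUC on its own and put $x=\langle\mathbb EX_t\rangle+2\varepsilon$. Case (c) of Lemma 2 does not affect long-run averages. Case (b) has average probability at most $2mx$, by a union bound over the last $m$ periods. Thus $x\le\bar e+4\rho mx$, and $\rho m\to0$. By (4),
$$\mathrm{Err}\le(1+o(1))\bar e,\qquad\mathrm{Leak}\le\psi(\bar e)+O(\varepsilon L^2)\,\psi(\bar e+2\rho).\tag{9}$$

*Part 1.* The ceiling follows from (1). For $\rho=L^{-6}$ we have $\bar e=(1+o(1))e^*$. By (3), $\psi(\bar e)=\bar e\cdot o(1/L)=o(\varepsilon)$ and $\psi(\bar e+2\rho)\le3\rho$. Now (1) and (9) give the revenue. The first-best rule minimizes each $e_t$, so Theorem 1 gives
$$(1-o(1))e^*\le\mathrm{Err}^o\le\mathrm{Err}\le(1+o(1))e^*.$$

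*Part 2.* By (1), the revenue requirement implies $\mathrm{Leak}\le\varepsilon^{1+\zeta}$. Theorem 1 then applies for every $0<\beta<\zeta/(1+\alpha)$.

Conversely, take $\rho=\varepsilon^\beta$ with $\zeta/(1+\alpha)<\beta<1$. By (9), $\mathrm{Err}\le(1+\beta+o(1))e^*$, and for small $\varepsilon$,
$$\varepsilon-\mathrm{Rev}\le O(\varepsilon^2L)+\varepsilon^{1+\alpha+o(1)}+\varepsilon^{1+\beta(1+\alpha)+o(1)}\le\varepsilon^{1+\zeta}.$$
Let $\beta$ tend to $\zeta/(1+\alpha)$ from each side. ∎

### E. Proof of Theorem 3

Let $\mathrm{Err}$ and $\mathrm{Leak}$ refer to a $\delta$-optimal mechanism. By Theorem 2 we may replace $\mathrm{Err}^o$ by $e^*$ in the claims. Theorem 1 gives $\mathrm{Err}\ge(1-o(1))e^*$. Note that $\kappa\ge\max\{1-\delta,2\varepsilon\}$.

*Step 1: comparison with NSUC.* For each $s$, let NSUC take over after agent $s$. For a bounded quantity $z_{s,t}$ attached to this deviation, write
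$$[z]=(1-\delta)\sum_{k\ge0}\delta^k\langle z_{s,s+k}\rangle,$$
where the average is over $s$. Put $\mathrm{Err}'=[\mathbb EX_t]+2\varepsilon$ and $\mathrm{Leak}'=[\mathbb E\psi(X_t+2\varepsilon)]$.

The deviation leaves $c_s$ unchanged. Apply Definition 2, (2) and (4), and average over $s$. The discounted sums converge uniformly in $s$, so they commute with the average. We obtain
$$\kappa\,\mathrm{Err}+\delta\,\mathrm{Leak}\le\kappa\,\mathrm{Err}'+\delta\,\mathrm{Leak}'+\varepsilon^2.\tag{10}$$

Let $w=1-\delta^m\le\kappa m$. Under $[\cdot]$, the probabilities of cases (a), (b) and (c) of Lemma 2 are at most $1-w$, $2m\,\mathrm{Err}'$ and $w$, respectively. Case (c) occurs only for $k<m$, and $\mathbb EX_s\le e_s$. Therefore $\mathrm{Err}'\le\bar e+4\rho m\,\mathrm{Err}'+2w\,\mathrm{Err}$, which gives
$$\mathrm{Err}'\le(1+o(1))\bar e+3w\,\mathrm{Err}.\tag{11}$$

To bound the leakage in case (c), we use that, uniformly in $x\in[0,1/2]$,
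$$\psi\big((1+L^{-2})x+\bar e\big)\le\psi(x)+o(1/L)(x+\bar e).$$
For $x\le\sqrt\varepsilon$ this follows from (3) and $\bar F(L/3)=o(1/L)$. For $x>\sqrt\varepsilon$, the argument on the left exceeds $x$ by $o(1/L)x$, and $\psi$ is Lipschitz.

Since $X_s\le Q_s$ and $w=O(\kappa L)$, case (c) contributes at most $w\,\mathrm{Leak}+o(\kappa)(\mathrm{Err}+\bar e)$ to $\mathrm{Leak}'$. Cases (a) and (b) together contribute at most
$$\Psi=\min\Big\{\psi(\bar e+2\rho),\ (1-w)\psi(\bar e)+2m\,\mathrm{Err}'\,\psi(\bar e+2\rho)\Big\}.$$
Put $\mu=\delta(1-w)$. Since $\varepsilon^2=o(\kappa\bar e)$, (10) becomes
$$(1-o(1))\,\kappa\,\mathrm{Err}+\mu\,\mathrm{Leak}\le\kappa\,\mathrm{Err}'+o(\kappa\bar e)+\delta\Psi.\tag{12}$$

*Step 2: a consequence of convexity.* Let $\varphi(x)=\kappa x+\mu\psi(x)$. It is convex and strictly increasing with $\varphi(0)=0$, so $c\,\varphi(x)\le\varphi(cx)$ for $c\ge1$. Jensen's inequality gives $\mathrm{Leak}\ge\psi((1-2\varepsilon)\mathrm{Err})$. Therefore
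$$\kappa\,\mathrm{Err}+\mu\,\mathrm{Leak}\le(1+o(1))\varphi(x)\quad\Longrightarrow\quad\mathrm{Err}\le(1+o(1))x.\tag{13}$$

*Step 3: the range $1-\delta\le L^{-2}$.* Here $w\to0$ and $\mu\to1$. So (11) and (12) give
$$\kappa\,\mathrm{Err}+\mu\,\mathrm{Leak}\le(1+o(1))(\kappa\bar e+\mu\Psi).\tag{14}$$
Take $\rho=\varepsilon\sqrt L$. Then $\bar e+2\rho=(2+o(1))e^*$, and the right side of (14) is at most $(1+o(1))\varphi(\bar e+2\rho)$. By (13), part 1 holds in this range. In particular, (11) gives $\mathrm{Err}'=O(\varepsilon L)$ for every admissible $\rho$.

For part 2, let $\nu=\min\{1,\alpha,\gamma\}$ and $\beta^*=\nu/(1+\alpha)\le1/2$. Take $\rho=\varepsilon^\beta$ with $\beta^*<\beta<1$. Since $\kappa=\varepsilon^{\min\{1,\gamma\}+o(1)}$, we have $\varphi(\bar e)=\varepsilon^{1+\nu+o(1)}$. On the other hand,
$$2m\,\mathrm{Err}'\,\psi(\bar e+2\rho)\le\varepsilon^{1+\beta(1+\alpha)+o(1)}=o(\varphi(\bar e)).$$
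Thus the right side of (14) is at most $(1+o(1))\varphi(\bar e)$. This yields both
$$\mathrm{Err}\le(1+\beta+o(1))e^*\qquad\text{and}\qquad\mathrm{Leak}\le\varepsilon^{1+\nu+o(1)}.$$
Letting $\beta\downarrow\beta^*$ proves the upper bound.

If $\beta^*=0$, the lower bound is already known. Otherwise $\alpha$ is finite, and every $\beta'\in(0,\beta^*)$ satisfies
$$\mathrm{Leak}/\psi(\varepsilon^{\beta'})\le\varepsilon^{1+\nu-\beta'(1+\alpha)+o(1)}=o(\varepsilon/L).$$
Theorem 1 gives $\mathrm{Err}\ge(1+\beta'-o(1))e^*$. Let $\beta'\uparrow\beta^*$.

It remains to show that $\mathrm{Err}\le(1+o(1))e^*$ when $1-\delta>L^{-2}$. This settles both parts, because in part 2 this range can occur for arbitrarily small $\varepsilon$ only if $\gamma=0$.

*Step 4: the range $L^{-2}<1-\delta\le L^{-3/4}$.* Take $\rho=L^{-6}$, so that $\bar e=(1+o(1))e^*$. Now $w$ need not be small, so we sharpen (11).

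Let $n=\lceil\sqrt L\rceil$, $t\ge s+n$ and $v=t-n$. If $B_t\ne W_t$, one of the following occurs.

1. The state is not constant on $[v,t]$. This has probability at most $\varepsilon n$.
2. The posterior given $Y^v$ puts less than $1/2$ on the true state $W_v$. This has probability at most $e^o_v$.
3. $B$ switches to a wrong value in $(v,t]$. This has probability at most $\rho$ times the expected number of switches there.
4. None of the above occurs. Then $B$ is wrong throughout $[v,t]$, while the log-odds of the true state start at or above zero. By $\Gamma(0)=0$ and (7),
$$Z_{v+1}+\dots+Z_t<6\log L+2n/\sqrt L.$$
This inequality has probability $o(1)$ and is independent of $\{B_v\ne W_v\}$. So this case has probability $o(1)\,\mathbb EX_v$.

The times $t<s+n$ have total weight at most $(1-\delta)n=o(1)$. By Lemma 2, they contribute at most $o(\bar e+\mathrm{Err})+4\rho m\,\mathrm{Err}'$. Adding all contributions gives $\mathrm{Err}'\le\mathrm{Err}^o+o(e^*+\mathrm{Err}+\mathrm{Err}')$, and hence
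$$\mathrm{Err}'\le(1+o(1))\bar e+o(\mathrm{Err}).$$

Also $\delta\Psi\le\mu\psi(\bar e)+6m\rho\,\mathrm{Err}'$, and $m\rho=O(L^{-5})=o(\kappa)$. Thus (12) gives $\kappa\,\mathrm{Err}+\mu\,\mathrm{Leak}\le(1+o(1))\varphi(\bar e)$, and (13) applies.

*Step 5: the range $1-\delta>L^{-3/4}$.* Let the first-best rule take over after agent $s$. It is truthful, because a truthful report yields the best action given all signals. Its fees are nonnegative, because an agent who stays out has less information. Its discounted continuation revenue is therefore at least its first fee, which by Lemma 1 equals
$$c_s-\frac{\delta\varepsilon}{1-\delta}-e^o_{s+1}.$$
Definition 2 and (2), averaged over $s$, give
$$\kappa\,\mathrm{Err}\le(1-\delta)\mathrm{Err}^o+\delta\varepsilon+\varepsilon^2.$$
Hence $\mathrm{Err}\le\mathrm{Err}^o+2\varepsilon L^{3/4}=(1+o(1))e^*$. ∎

### F. Proof of Theorem 4

Let the binary channel have log-likelihood ratios $\pm x_0$. Choose $x_1>\max\{2,x_0\}$ and set $x_{k+1}=e^{2x_k}$. Let $|Z|=x_k$ with probability $x_k^{-2}$ for each $k\ge1$, and $|Z|=x_0$ otherwise. Given $|Z|=x$, let $Z$ be positive with probability $1/(1+e^{-x})$.

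This is a symmetric signal with $0<D\le x_0+\sum_{k\ge1}1/x_k<\infty$. Its total variation distance from the binary channel tends to zero as $x_1\to\infty$.

Define $\varepsilon=\varepsilon_k$ by $L=x_k+\sqrt{x_k}$. For large $k$ we have $\log\frac{1-3e^*}{3e^*}>x_k$, so (3) gives
$$\psi(3e^*)\le3e^*\sum_{j>k}x_j^{-2}=O(\varepsilon^2L).$$
Since $\delta\ge1-\varepsilon$, Step 3 of Appendix E applies and $\kappa\le3\varepsilon$. Inequality (14) with $\rho=\varepsilon\sqrt L$ gives $\mathrm{Leak}=O(\varepsilon^2L)$.

Fix $\beta\in(0,1)$. For large $k$ we have $\beta L+1<x_k$, so (3) gives $\psi(\varepsilon^\beta)\ge\varepsilon^\beta/(4L^2)$. Thus
$$\mathrm{Leak}/\psi(\varepsilon^\beta)=O(\varepsilon^{2-\beta}L^3)=o(\varepsilon/L).$$
Theorem 1 gives $\mathrm{Err}\ge(1+\beta-o(1))e^*$. Let $\beta\uparrow1$, and use part 1 of Theorem 3 for the upper bound. ∎

### G. Proof of Proposition 1

Fix $\beta\in(1/(1+\alpha),1)$, and put $q=\varepsilon^\beta$ and $n=\lfloor q/\varepsilon\rfloor$. Define $U_s$ and $M_s$ as in Appendix B, with this $n$. Since $n\varepsilon\to0$, we still have $\mathbb P(U_s)=(1-o(1))\varepsilon$.

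Suppose that $\mathrm{Err}\le q/8$ along a sequence $\varepsilon\to0$. By Markov's inequality, the event $\{Q_s\le q,\ A_s=W_s\}$ has average probability at least $7/8-o(1)$. It is independent of $U_s$.

A Bayesian agent's probability of copying $A_t$ is nondecreasing in $A_tY_{t+1}$. Copying is therefore weak evidence in favor of $A_t$, and it implies $Q_{t+1}\le Q_t+\varepsilon$. Starting from $Q_s\le q$, we thus have $Q_t\le2q$ for $t\le s+n$ as long as nobody has switched.

On $U_s\cap\{Q_s\le q,\ A_s=W_s\}$, a first switch in $(s,s+n]$ then requires some $Z_t\ge\log\frac{1-2q}{2q}$. This has probability at most $n\,q^{\alpha+o(1)}=o(1)$. Hence $\langle\mathbb P(M_s)\rangle\ge(7/8-o(1))\varepsilon$, and (6) gives $\mathrm{Err}\ge(7/8-o(1))q$, a contradiction.

So $\mathrm{Err}>\varepsilon^\beta/8$ for small $\varepsilon$. Let $\beta\downarrow1/(1+\alpha)$. ∎
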